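# An implicit function theorem on convex sets for semi-parametric profile likelihood estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In profile likelihood estimation, the nuisance parameter often solves a fixed point equation on a convex set $H$ with empty interior. Hirose (*Bernoulli* **22** (2016) 589–614) proved that the solution exists and is differentiable when the derivative $L$ of the operator has norm less than one, and proposed removing this restriction. We show that neither boundedness of $L$ nor invertibility of $I-L$ can replace it, and we identify the missing condition: for every $\lambda>1$, the range of $\lambda I-L$ and the feasible directions of $H$ must add up to the whole space. Together with invertibility of $I-L$, this is sufficient for every closed convex $H$, without compactness and for derivatives of any order. It is also necessary if $H-H$ spans a closed subspace or if $L$ is compact. As applications, we remove Hirose's variance inequality in the proportional odds model and, for smooth regression densities, his bound on the proportion of missing covariates.

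## 1. Introduction

Let $\{p_{\theta,\eta}:\theta\in\Theta,\ \eta\in H\}$ be a semi-parametric model, with $\Theta\subset\mathbb R^d$ and with $H$ a convex set in a Banach space. To form the profile likelihood at a distribution $F$, one maximizes $\int\log p_{\theta,\eta}\,dF$ over $\eta$. The maximizer $\eta_{\theta,F}$ is frequently known only through an equation
$$\eta=\Psi_{\theta,F}(\eta),\tag{1.1}$$
where $\Psi_{\theta,F}$ takes values in $H$. We write $L=d_\eta\Psi_{\theta_0,F_0}(\eta_0)$ for the derivative at the true value.

Murphy and van der Vaart [13] bypass (1.1) by using approximately least favorable submodels. The direct expansion of Hirose [9] instead needs derivatives of $\eta_{\theta,F}$. These are supplied by Theorem 3.1 of Hirose [10]: if $\|L\|<1$ and $\Psi$ is smooth enough, the solution exists, is twice continuously differentiable in $\theta$, and is Hadamard differentiable in $F$. The condition $\|L\|<1$ leads to a restriction in each example of [10]. Section 7 of that paper proposes relaxing it to $\|L\|<\infty$.

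When $H$ is open, the classical implicit function theorem requires only that $I-L$ be invertible. See Glöckner [7] for general parameter spaces and Lakzian [11] for weaker smoothness. Sets of measures, densities or monotone functions, however, usually have empty interior. The Newton iteration behind the classical theorem then leaves $H$, and the theorem itself becomes false (Section 3).

Two lines of work treat domains that are not open. Sedro [16] differentiates fixed points on a scale of Banach spaces. He assumes that they exist and are continuous in the parameter, as they are when an iterate is a contraction. Dancer [4] computed the fixed point index of a compact differentiable self-map of a cone, and Du [5] extended the formula to strict set contractions. A nonzero index gives existence under perturbation within those classes.

We prove an implicit function theorem for self-maps of an arbitrary closed convex set. It needs no interior point, no compactness and no contraction property. It contains Hirose's theorem and the classical theorem, and for compact $L$ its hypothesis reduces to an eigenvalue condition of Dancer's type. It also weakens the continuity of $d_\eta\Psi$ in operator norm, which fails in the proportional odds model. A converse shows that the hypothesis on $L$ is necessary under a mild spanning condition.

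Section 2 recalls the two examples. Section 3 states and proves the theorem and its converse. Sections 4 and 5 return to the examples.

## 2. Examples

Both examples are taken from [10]. For a finite signed measure $\mu$, we write $\|\mu\|$ for the sup-norm of its distribution function and $|\mu|$ for its total variation norm.

### 2.1. Example 1 (proportional odds model)

A failure time has survival function $\{1+e^{\beta'Z}A(t)\}^{-1}$ given a covariate $Z\in\mathbb R^d$. The data are $Z$, the right-censored time $U\in[0,\tau]$ and the failure indicator $\delta$; see Murphy, Rossini and van der Vaart [12]. Put $N_F(ds)=F(U\in ds,\delta=1)$. The likelihood equation for $A$ is $A=\Psi_{\beta,F}(A)$, where
$$\Psi_{\beta,F}(A)(u)=\int_{[0,u]}\frac{dN_F}{w},\qquad w(s)=\int\frac{(1+\delta)1\{U\ge s\}}{e^{-\beta'Z}+A(U)}\,dF.\tag{2.1}$$
Here $H$ is the cone of nonnegative nondecreasing functions in $D[0,\tau]$, with the sup-norm. Theorem 4.1 of [10] assumes an upper bound on the variance of the integrand defining $w$.

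### 2.2. Example 2 (regression with a missing covariate)

An outcome $Y$ has density $f(y|x;\theta)$ given $X=x$. The covariate has unknown law $G$ and is observed only for some subjects; see Song, Zhou and Kosorok [17]. Let $F_1$ be the subprobability law of $X$ on the complete cases and $F_2$ that of $Y$ on the incomplete cases. We identify $F$ with $(F_1,F_2)$.

Put $f_Y(y;\theta,G)=\int f(y|x;\theta)\,G(dx)$. The likelihood equation is $G=\Psi_{\theta,F}(G)$, where
$$\Psi_{\theta,F}(G)(dx)=\frac{F_1(dx)}{V(x)},\qquad V(x)=1-\int\frac{f(y|x;\theta)}{f_Y(y;\theta,G)}\,F_2(dy).\tag{2.2}$$
Here $H$ is the cone of finite nonnegative measures. Theorem 5.1 of [10] assumes that fewer than half of the covariates are missing.

## 3. Main results

Let $H$ be a closed convex subset of a real Banach space, and let $\mathcal B$ be the closed linear span of $H-H$. The results are local, so an open $H$ is covered by passing to a closed ball. The parameter $\xi=(\theta,F)$ ranges over a convex subset $\Xi$ of a normed space; its product form plays no role. The value $\Psi_\xi(\eta)\in H$ is defined for $(\xi,\eta)$ near $(\xi_0,\eta_0)$ in $\Xi\times H$. All neighborhoods are relative. The cone of feasible directions is
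$$\mathcal K=\{t(\eta-\eta_0):t\ge0,\ \eta\in H\}.$$

*Definition (differentiability on a convex set).* Let $\Omega$ be a convex subset of a normed space, and let $E$ be the closed linear span of $\Omega-\Omega$. A map $\psi$ on $\Omega$ is Hadamard differentiable at $x$ if there is a bounded linear map $d\psi(x)$ on $E$ such that
$$t_n^{-1}\{\psi(x_n)-\psi(x)\}\to d\psi(x)h$$
whenever $x_n\in\Omega$, $t_n\downarrow0$ and $t_n^{-1}(x_n-x)\to h$. The map is $C^0$ if it is continuous. It is $C^k$ if it is Hadamard differentiable on $\Omega$ and $(x,h)\mapsto d\psi(x)h$ is $C^{k-1}$.

The chain rule holds for these classes. For a $C^1$ map, $\|d\psi(x)\|$ is locally bounded and
$$\psi(x)-\psi(y)=\int_0^1d\psi(y+s(x-y))(x-y)\,ds.\tag{3.1}$$
Conversely, if (3.1) holds with $d\psi(x)h$ jointly continuous and linear in $h$, then $\psi$ is $C^1$.

**Theorem 3.1.** *Assume the following.*

**(B1)** *The map $\Psi$ is continuous, each $\Psi_\xi$ is Hadamard differentiable, and $(\xi,\eta,h)\mapsto d_\eta\Psi_\xi(\eta)h$ is continuous. Moreover,*
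$$\big\|\{d_\eta\Psi_\xi(\eta)-L\}\,d_\eta\Psi_{\xi'}(\eta')\big\|\to0\quad\text{as }(\xi,\eta),(\xi',\eta')\to(\xi_0,\eta_0).\tag{3.2}$$

**(B2)** *$\Psi_{\xi_0}(\eta_0)=\eta_0$, and $\Psi_{\xi_0}(\eta)=\eta_0+L(\eta-\eta_0)+o(\|\eta-\eta_0\|)$ as $\eta\to\eta_0$ in $H$.*

**(B3)** *The operator $I-L$ is invertible on $\mathcal B$, and*
$$(\lambda I-L)\mathcal B+\mathcal K=\mathcal B\quad\text{for every }\lambda>1.\tag{3.3}$$

*Then there are constants $r,C>0$ and a convex neighborhood $\Xi_0$ of $\xi_0$ with these properties.*

*(i) For each $\xi\in\Xi_0$, equation (1.1) has exactly one solution $\eta_\xi\in H$ within distance $r$ of $\eta_0$. It is continuous in $\xi$, and*
$$\|\eta-\eta_\xi\|\le C\|\eta-\Psi_\xi(\eta)\|\quad\text{for }\eta\in H,\ \|\eta-\eta_0\|\le r.\tag{3.4}$$

*(ii) The inverse $R_\xi=[I-d_\eta\Psi_\xi(\eta_\xi)]^{-1}$ exists and has norm at most $C$. If $\xi'\mapsto\Psi_{\xi'}(\eta_\xi)$ is Hadamard differentiable at $\xi$, then so is $\xi'\mapsto\eta_{\xi'}$, and*
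$$d_\xi\eta_\xi=R_\xi\,d_\xi\Psi_\xi(\eta_\xi).\tag{3.5}$$

*(iii) If $\Psi$ is $C^k$ in $(\xi,\eta)$, where $1\le k\le\infty$, then $\eta_\xi$ is $C^k$ in $\xi$.*

*Parts (ii) and (iii) also hold with $\xi$ restricted to any convex subset of $\Xi_0$, in particular with $\theta$ or $F$ held fixed.*

Write dots for derivatives in $\theta$. Formula (3.5) gives $\dot\eta=R_\xi\dot\Psi$ and $d_F\eta=R_\xi d_F\Psi$. If $\Psi$ is $C^2$ in $(\theta,\eta)$, differentiating (1.1) twice gives, for $a,b\in\mathbb R^d$,
$$\ddot\eta[a,b]=R_\xi\big\{\ddot\Psi[a,b]+d_\eta\dot\Psi[a,\dot\eta b]+d_\eta\dot\Psi[b,\dot\eta a]+d_\eta^2\Psi[\dot\eta a,\dot\eta b]\big\}.$$

The next theorem is the converse.

**Theorem 3.2.** *Let $\Psi_0$ satisfy (B1) and (B2) as a constant family. Suppose that conclusion (i) holds for every family that satisfies (B1) and (B2) and has $\Psi_{\xi_0}=\Psi_0$. Then $I-L$ is invertible. If, in addition,*
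$$(\lambda I-L)\mathcal B+\operatorname{span}(H-H)=\mathcal B\quad\text{for every }\lambda>1,\tag{3.6}$$
*then (B3) holds.*

*Note on condition (3.6).* It holds for every $L$ when $\operatorname{span}(H-H)$ is closed. This covers probability densities in $L_1$, probability measures in total variation, and the positive cone of any Banach lattice. It holds for every $H$ when each $(\lambda I-L)\mathcal B$ has finite codimension, for instance when a power of $L$ is compact. Indeed, a dense subspace maps onto a finite-dimensional quotient. In all these cases, (B3) is necessary and sufficient.

*Note on condition (B3).* Three special cases are useful.

(a) If $L$ has no spectrum in the real half-line $[1,\infty)$, then (B3) holds for every $H$, however large $\|L\|$ is.

(b) If $\eta_0$ is an interior point, then $\mathcal K=\mathcal B$, and (B3) is the classical invertibility condition.

(c) Suppose that each $(\lambda I-L)\mathcal B$ has finite codimension. A convex cone in a finite-dimensional quotient either is the whole quotient or lies in a half-space. So (3.3) says that no nonzero $\phi\in\mathcal B^*$ with $\phi\ge0$ on $\mathcal K$ satisfies $L^*\phi=\lambda\phi$ with $\lambda>1$. Conditions of this type decide whether the index in [4, 5] vanishes.

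*Note on Hirose's theorem.* The proof in [10] uses joint continuity of the derivatives, that of $d_\eta\Psi$ being in operator norm, and completeness of $H$ near $\eta_0$. We read these as part of its hypotheses. With $\Psi_{\xi_0}(\eta_0)=\eta_0$, they imply (B1) and (B2), while $\|L\|<1$ falls under (a). Hence Theorem 3.1 contains that result. The "additional condition" of [10] need not be assumed.

*Note on what fails without (3.3).* Take $H=[0,\infty)$ and $\Psi_\theta(\eta)=2\eta+\theta^2$. Then $L$ is bounded and $I-L$ is invertible, but there is no solution in $H$ for $\theta\ne0$.

The same can happen when $\mathcal K$ is dense. In $\ell^2(\mathbb Z)$, put
$$H=\{x:x_n\ge-2^{-n}\text{ for all }n\},\qquad(Lx)_n=2x_{n+1},\qquad b_n=(1+|n|)^{-1}.$$
The map $\Psi_\theta(x)=Lx+\theta^2b$ sends $H$ into $H$. The cone $\mathcal K$ at $0$ contains all finitely supported sequences. Since $\|L^{-1}\|=1/2$, the operator $I-L$ is invertible, and the only fixed point in $\ell^2$ is $x=-\theta^2\sum_{k\ge1}L^{-k}b$. For $\theta\ne0$ and large $n$,
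$$x_n\le-\theta^2b_{n-1}/2<-2^{-n},$$
so $x\notin H$. Thus $\mathcal K$ cannot be replaced by its closure in (3.3), and the criterion in (c) is insufficient for general $L$.

### 3.1. Proof of Theorem 3.1

Translate so that $\eta_0=0$. Put
$$H_1=\{x\in H:\|x\|\le1\},\qquad\sigma(\phi)=\sup_{x\in H_1}\{-\phi(x)\},\quad\phi\in\mathcal B^*.$$
The function $\sigma$ is nonnegative and sublinear. It is small when $\phi$ nearly supports $H$ at $0$.

The main point is that a Newton step can miss $H$ only by a negligible fraction of the residual. Otherwise, separating it from $H$ would produce the functionals excluded by the next lemma. The continuation along the real axis in its proof adapts a standard argument for resolvents of positive operators (Schaefer [15], Appendix).

**Lemma 3.3.** *Assume (B2) and (B3). Let $\|\phi_n\|=1$ and $\sigma(\phi_n)\to0$, and let $(u_n)$ be bounded in $\mathcal B$. Then there is no $a>0$ such that $\liminf_n\phi_n(L^ku_n)\ge a$ for all $k\ge0$.*

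*Proof.* Define
$$\gamma(\lambda)=\inf_{\|\phi\|=1}\{\|(\lambda I-L^*)\phi\|+\sigma(\phi)\}.$$
By (B3) and Lemma A.1, $\gamma$ is positive on $[1,\infty)$. It is also Lipschitz and at least $\lambda-\|L\|$. Hence there is $c>0$ with
$$c\|\phi\|\le\|(\lambda I-L^*)\phi\|+\sigma(\phi)\quad\text{for all }\phi\in\mathcal B^*,\ \lambda\ge1.\tag{3.7}$$

Next, if $(\psi_n)$ is bounded and $\sigma(\psi_n)\to0$, then $\sigma(L^*\psi_n)\to0$. To see this, fix $\epsilon>0$. By (B2), there is $\rho\in(0,1)$ such that, for all $x\in H_1$,
$$\Psi_{\xi_0}(\rho x)\in H_1,\qquad\|\Psi_{\xi_0}(\rho x)-\rho Lx\|\le\epsilon\rho.$$
Therefore $\sigma(L^*\psi_n)\le\rho^{-1}\sigma(\psi_n)+\epsilon\|\psi_n\|$, which proves the assertion.

Let $\mathcal Z$ be the Banach space of bounded sequences in $\mathcal B^*$ modulo null sequences, with norm $\limsup_n\|\psi_n\|$. Let $T$ act on $\mathcal Z$ as $L^*$ in each term, and let $\Phi$ be the class of $(\phi_n)$. Let $\mathcal N$ be the closed convex cone generated by $\{T^k\Phi:k\ge0\}$, so that $T\mathcal N\subset\mathcal N$. Along every finite nonnegative combination of the generators, $\sigma$ tends to zero. By (3.7) and continuity,
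$$c\|z\|\le\|(\lambda I-T)z\|\quad\text{for }z\in\mathcal N,\ \lambda\ge1.\tag{3.8}$$

We claim that $\mathcal N\subset(\lambda I-T)\mathcal N$ for every $\lambda\ge1$. For large $\lambda$, this follows from the Neumann series. Suppose that it holds at $\lambda$, and let $\max(1,\lambda-c/2)\le\mu\le\lambda$. Given $z_0\in\mathcal N$, choose successively $z_j\in\mathcal N$ with $(\lambda I-T)z_j=z_{j-1}$. By (3.8), $\|z_j\|\le c^{-j}\|z_0\|$. Hence
$$z=\sum_{j\ge1}(\lambda-\mu)^{j-1}z_j$$
converges in $\mathcal N$, and telescoping gives $(\mu I-T)z=z_0$. Finitely many such steps reach $\lambda=1$, proving the claim.

In particular, $z-Tz=\Phi$ for some $z\in\mathcal N$. Suppose that $a$ exists, and define $\ell((\psi_n))=\liminf_n\psi_n(u_n)$ on $\mathcal Z$. This function is continuous, superadditive and positively homogeneous. Since $\ell(T^k\Phi)\ge a$ for all $k$, it is nonnegative on $\mathcal N$. From
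$$z=\sum_{k=0}^{m-1}T^k\Phi+T^mz$$
we get $\ell(z)\ge ma$ for every $m$. This is impossible because $\ell(z)$ is finite. ∎

*Step 1: invertibility and uniqueness.* Define the secant operators
$$M_\xi(x,y)h=\int_0^1d_\eta\Psi_\xi(y+s(x-y))h\,ds.$$
By (3.1), $\Psi_\xi(x)-\Psi_\xi(y)=M_\xi(x,y)(x-y)$. Let $\mathcal M_\rho$ be the set of these operators with $\|\xi-\xi_0\|,\|x\|,\|y\|\le\rho$. It contains $L$, and for small $\rho$ its members have norms bounded by a constant $b$. Integrating (3.2) shows that
$$\varepsilon(\rho)=\sup_{M,M'\in\mathcal M_\rho}\|(M-L)M'\|\to0\quad\text{as }\rho\to0.$$

Put $R=(I-L)^{-1}$. Since $R=I+LR$,
$$\|(M-L)RM'\|\le(1+b\|R\|)\,\varepsilon(\rho)\quad\text{for }M,M'\in\mathcal M_\rho.\tag{3.9}$$
We use the approximate inverse $I+RM$ from the numerical theory of integral equations (Anselone [2], Atkinson [3]). Direct calculation gives
$$(I-M)(I+RM)=I-(M-L)RM,\qquad(I+RM)(I-M)=I-R(M-L)M.$$
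Choose $r>0$ so that both right-hand sides are within $1/2$ of $I$ for all $M\in\mathcal M_r$. Then $I-M$ is invertible, and $\|(I-M)^{-1}\|\le C:=2(1+b\|R\|)$. Writing $\Delta_\xi(x)=\Psi_\xi(x)-x$, we obtain
$$\|x-y\|\le C\|\Delta_\xi(x)-\Delta_\xi(y)\|\tag{3.10}$$
for $x,y\in H$ with $\|\xi-\xi_0\|,\|x\|,\|y\|\le r$. This proves uniqueness. It also proves (3.4) once a solution is found.

*Step 2: the residual can be halved within $H$.* We claim that there is $\rho\in(0,r]$ with the following property. If $\|\xi-\xi_0\|\le\rho$, $x\in H$ and $\|x\|\le\rho$, then some $x^+\in H$ satisfies
$$\|x^+\|\le r,\qquad\|\Delta_\xi(x^+)\|\le\tfrac12\|\Delta_\xi(x)\|.\tag{3.11}$$

Suppose not. Then there are $\xi_n\to\xi_0$ and $x_n\to0$ in $H$ for which no such point exists. The numbers $t_n=\|\Delta_{\xi_n}(x_n)\|$ are positive and tend to zero. For each fixed $k$, the iterate $x_{n,k}=\Psi_{\xi_n}^k(x_n)$ is defined for large $n$, belongs to $H$, and tends to zero.

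Put $e_{n,k}=x_{n,k+1}-x_{n,k}$ and $M_{n,k}=M_{\xi_n}(x_{n,k},x_{n,k-1})$. Then $\|e_{n,0}\|=t_n$ and $e_{n,k}=M_{n,k}e_{n,k-1}=O(t_n)$. For $k\ge2$,
$$e_{n,k}-Le_{n,k-1}=(M_{n,k}-L)M_{n,k-1}e_{n,k-2}=o(t_n).$$
Define the Newton point $y_n=x_{n,1}+Re_{n,1}$, which tends to zero, and the bounded sequence $u_n=-Re_{n,1}/t_n$. Summing the increments gives, for each fixed $k\ge0$,
$$x_{n,k+1}=x_{n,1}+(I-L^k)Re_{n,1}+o(t_n)=y_n+t_nL^ku_n+o(t_n).\tag{3.12}$$

We show that $\operatorname{dist}(y_n,H)=o(t_n)$. Otherwise, along a subsequence, this distance is at least $at_n$ for some $a>0$. The Hahn–Banach theorem gives unit functionals $\phi_n$ with
$$\phi_n(x-y_n)\ge at_n\quad\text{for all }x\in H.$$
Thus $\sigma(\phi_n)\le\|y_n\|\to0$. Taking $x=x_{n,k+1}$ and using (3.12), we get $\liminf_n\phi_n(L^ku_n)\ge a$ for every $k$. This contradicts Lemma 3.3.

We can therefore choose $x_n^+\in H$ with $x_n^+=y_n+o(t_n)$. Put $M_n=M_{\xi_n}(x_n^+,x_{n,1})$. By (3.9),
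$$\begin{aligned}\Delta_{\xi_n}(x_n^+)&=e_{n,1}+(M_n-I)(x_n^+-x_{n,1})\\&=(M_n-L)RM_{n,1}e_{n,0}+o(t_n)=o(t_n).\end{aligned}$$
So $x_n^+$ satisfies (3.11) for large $n$. This contradiction proves the claim.

*Step 3: existence.* Choose a convex neighborhood $\Xi_0$ on which $\|\xi-\xi_0\|\le\rho$ and $2C\|\Delta_\xi(0)\|\le\rho$. Fix $\xi\in\Xi_0$, start at $0$, and apply Step 2 repeatedly. Each new point has residual at most $\|\Delta_\xi(0)\|$. By (3.10), its norm is at most $2C\|\Delta_\xi(0)\|\le\rho$, so the procedure continues indefinitely.

The residuals tend to zero, and (3.10) shows that the points form a Cauchy sequence. Its limit $\eta_\xi$ belongs to $H$ and solves (1.1).

*Step 4: continuity and the first derivative.* As in [10], subtracting two fixed point equations gives
$$\eta_{\xi'}-\eta_\xi=[I-M_{\xi'}(\eta_{\xi'},\eta_\xi)]^{-1}\{\Psi_{\xi'}(\eta_\xi)-\Psi_\xi(\eta_\xi)\}.\tag{3.13}$$
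The inverses are bounded by $C$, so $\eta_\xi$ is continuous. This completes (i).

Suppose that $M_n\to M$ strongly within $\mathcal M_r$ and that $v_n\to v$. The identity
$$(I-M_n)^{-1}-(I-M)^{-1}=(I-M_n)^{-1}(M_n-M)(I-M)^{-1}$$
shows that $(I-M_n)^{-1}v_n\to(I-M)^{-1}v$. By (B1), the secant operator in (3.13) converges strongly to $d_\eta\Psi_\xi(\eta_\xi)\in\mathcal M_r$ as $\xi'\to\xi$. Taking difference quotients in (3.13) proves (ii). The same identity shows that $\mathsf R(\xi,v)=R_\xi v$ is jointly continuous.

*Step 5: higher derivatives.* We use the usual induction for families of inverses; compare Hamilton [8]. If $\Psi$ is $C^1$, then (3.5) shows that $\eta_\xi$ is $C^1$.

Suppose that $\Psi$ is $C^k$ and that $\eta_\xi$ is $C^j$, where $1\le j<k$. Then $\mathsf D(\xi,v)=d_\eta\Psi_\xi(\eta_\xi)v$ is $C^j$. From
$$R_{\xi'}v'-R_\xi v=R_{\xi'}\{v'-v+\mathsf D(\xi',R_\xi v)-\mathsf D(\xi,R_\xi v)\}$$
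we see that $\mathsf R$ is Hadamard differentiable, with
$$d\mathsf R(\xi,v)(h,w)=\mathsf R\big(\xi,\ w+d\mathsf D(\xi,\mathsf R(\xi,v))(h,0)\big).$$
If $\mathsf R$ is $C^i$ with $i<j$, the right-hand side is $C^i$, so $\mathsf R$ is $C^{i+1}$. Hence $\mathsf R$ is $C^j$. By (3.5), $\eta_\xi$ is then $C^{j+1}$, which proves (iii).

Steps 4 and 5 apply unchanged on any convex subset of $\Xi_0$. ∎

### 3.2. Proof of Theorem 3.2

Again let $\eta_0=0$. We need only the family
$$\Psi_{(t,y)}(x)=(1-t)\Psi_0(x)+y,\qquad\Xi=\{(t,y):0\le t\le1,\ y\in tH_1\},$$
with $\xi_0=(0,0)$. The set $\Xi$ is convex, the values lie in $H$, and (B1) and (B2) hold.

For $b\in H_1$ and small $t$, let $x_{t,b}$ be the solution at $(t,tb)$. Taking $\eta=0$ in (3.4) gives $\|x_{t,b}\|\le Ct$. By (B2),
$$(I-L)x_{t,b}=tb+o(t)\quad\text{uniformly in }b\in H_1.\tag{3.14}$$

*Invertibility.* By (3.14), the closure of the range of $I-L$ contains $H_1$. The range is therefore dense.

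For $b,b'\in H_1$, the point
$$x'=x_{t,b}+t(b'-b)=(1-t)\Psi_0(x_{t,b})+tb'$$
belongs to $H$. By (B2) and (3.14),
$$x'-\Psi_{(t,tb)}(x')=t(I-L)(b'-b)+o(t).$$
Now (3.4) gives $\|b'-b\|\le C\|(I-L)(b'-b)\|$. Multiples of such differences are dense in $\mathcal B$, so $I-L$ is bounded below. Having dense range, it is invertible.

*Condition (3.3).* Suppose that it fails at some $\lambda>1$. By Lemma A.1 with $Q=H_1$, there are unit functionals $\phi_n$ with
$$\|(\lambda I-L^*)\phi_n\|+\sigma(\phi_n)\to0.$$
By (3.6) and Lemma A.1 with $Q=H_1-H_1$, there is $c>0$ such that
$$c\le\|(\lambda I-L^*)\phi_n\|+\sigma(\phi_n)+\sigma(-\phi_n).$$
For large $n$, we can therefore choose $b_n\in H_1$ with $\phi_n(b_n)\ge c/2$.

Take positive $t_n\to0$ with $\sigma(\phi_n)=o(t_n)$, and put $x_n=x_{t_n,b_n}$. Then $\|x_n\|\le Ct_n$, and $x_n\in H_1$ for large $n$. Applying $\phi_n$ to (3.14) gives
$$\frac{ct_n}2\le-(\lambda-1)\phi_n(x_n)+o(t_n)\le(\lambda-1)\sigma(\phi_n)+o(t_n)=o(t_n),$$
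a contradiction. ∎

## 4. Example 1 continued

The true parameter solves the population version of (2.1); see [10], Section 4. The following result applies to any solution, so it also covers a misspecified model. It needs no variance inequality.

**Theorem 4.1.** *Let $Z$ range over a compact box. Suppose that $F_0(U=\tau)>0$ and that $A_0\in H$ satisfies $A_0=\Psi_{\beta_0,F_0}(A_0)$. Then, for $(\beta,F)$ near $(\beta_0,F_0)$, the equation $A=\Psi_{\beta,F}(A)$ has a unique solution in $H$ near $A_0$. With the sup-norms on $F$ and $A$, the solution is $C^1$ in $(\beta,F)$ and $C^\infty$ in $\beta$.*

*Verification of conditions (B1) and (B2).* Here $\mathcal B=D[0,\tau]$. Let $\|v\|_{BV}$ be the sup-norm of $v$ plus its total variation. Near the base point, $w$ is bounded away from zero, because $F(U=\tau)$ is continuous in $F$. Also, $\|A\|_{BV}$ is bounded there, because $A$ is monotone.

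For $j=1,2$, $h\in\mathcal B$ and a finite signed measure $\mu$, put
$$w_j(h,\mu)(s)=\int\frac{(1+\delta)1\{U\ge s\}h(U)}{\{e^{-\beta'Z}+A(U)\}^j}\,d\mu,$$
so that $w=w_1(1,F)$. Uniformly near the base point,
$$\begin{gathered}\|w_j(h,\mu)\|\le C\|h\|_{BV}\|\mu\|,\qquad\|w_j(h,\mu)\|_{BV}\le C\|h\|\,|\mu|,\\\Big\|\int_{[0,\cdot]}v\,dN_\mu\Big\|\le C\|v\|_{BV}\|\mu\|.\end{gathered}\tag{4.1}$$
The second bound is immediate, and the other two follow from Lemma B.1(b).

Along a segment, $F$ changes by a multiple of a finite signed measure, so we may differentiate under the integrals. With all integrals taken over $[0,\cdot]$,
$$\begin{gathered}d_A\Psi\,h=\int\frac{w_2(h,F)}{w^2}\,dN_F,\qquad\dot\Psi=-\int\frac{\dot w}{w^2}\,dN_F,\\d_F\Psi\,\mu=\int\frac{dN_\mu}w-\int\frac{w_1(1,\mu)}{w^2}\,dN_F.\end{gathered}$$
To compare these expressions at two points, we use
$$\Big\|\int v\,dN_F-\int\tilde v\,dN_{\tilde F}\Big\|\le\|v-\tilde v\|+C\|\tilde v\|_{BV}\|F-\tilde F\|.\tag{4.2}$$

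Let $D$ and $\tilde D$ be the values of $d_A\Psi$ at two points $(\beta,F,A)$ at distance $\epsilon$ from each other. By (4.1) and (4.2),
$$\|Dh\|_{BV}\le C\|h\|,\qquad\|(D-\tilde D)h\|\le C\epsilon\|h\|_{BV}.$$
Together these bounds give (3.2). They also give joint continuity of $d_A\Psi\,h$, since functions of bounded variation are dense in $\mathcal B$.

The same inequalities show that $\Psi$ and $\dot\Psi$ are continuous, that $\|d_F\Psi\,\mu\|\le C\|\mu\|$, and that $d_F\Psi\,\mu$ is continuous for each fixed $\mu$. Thus $d_F\Psi$ extends to the sup-norm closure of the signed measures and is jointly continuous there. By (3.1), $\Psi$ is $C^1$.

For fixed $F$, the map $(\beta,A)\mapsto w$ is Fréchet $C^\infty$ in the sup-norm, and hence so is $\Psi$. This gives (B2) and the smoothness needed in $\beta$.

*Verification of condition (B3).* The operator $L$ preserves pointwise inequalities. Put
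$$\kappa=\sup_z\frac{A_0(\tau)}{e^{-\beta_0'z}+A_0(\tau)}<1.$$
At the base point, $w_2(A_0,F_0)\le\kappa w$ and $w_2(1,F_0)\le Cw$. Since $A_0$ is a fixed point, it follows that $LA_0\le\kappa A_0$ and $L1\le CA_0$. Hence
$$\|L^n\|=\|L^n1\|\le C\kappa^{n-1}A_0(\tau).$$
The spectral radius of $L$ is at most $\kappa$, so case (a) of (B3) applies. ∎

*Note on condition (3.2).* Continuity in operator norm fails in this example. Suppose that $A_0$ is continuous with $0=A_0(0)<A_0(\tau)$, and let $F_n$ be an empirical distribution. If $h$ vanishes at the observed times, then $d_A\Psi_{\beta_0,F_n}(A_0)h=0$. Let such functions $0\le h\le1$ increase to $1$ away from those times. Since $N_{F_0}$ has no atoms, $Lh(\tau)$ eventually exceeds a positive constant that does not depend on $n$.

## 5. Example 2 continued

Let $X$ range over a compact box $\mathcal X\subset\mathbb R^m$, and let $Y$ range over a closed interval $\mathcal Y$ containing $0$. Given $(X,Y)$, the covariate is observed with probability $\pi(Y)$. The calculation in [10] corresponds to a constant $\pi>1/2$.

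That calculation uses the $L_1$ norm. We use the sup-norm of distribution functions for $G$ and $F_1$, so that discrete and continuous solutions can be close. The price is smoothness of $f$ in $x$ and $y$, which [10] does not assume. For $F_2$, we allow a continuous weight $\omega\ge1$:
$$\|\mu\|_\omega=\sup_{y\le0}\omega(y)|\mu(-\infty,y]|+\sup_{y\ge0}\omega(y)|\mu(y,\infty)|.$$
Our assumption on the model is the following.

**(S)** The density $f$ is positive and $C^\infty$ in $(y,x,\theta)$, and the true law of $Y$ has finite $\|\cdot\|_\omega$ norm. There is a continuous $\Lambda\ge1$ with $\int_{\mathcal Y}\Lambda^N/\omega\,dy<\infty$ for all $N$, such that each partial derivative $\partial f$, including $f$ itself, satisfies
$$\sup_x|\partial f(y|x;\theta)|\le C\Lambda(y)^N\inf_xf(y|x;\theta)$$
on a fixed neighborhood of $\theta_0$. The constants $C$ and $N$ may depend on the derivative.

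If $\mathcal Y$ is compact, every smooth positive density satisfies (S) with $\omega=\Lambda=1$. Normal linear regression satisfies it with $\Lambda(y)=e^{|y|}$ and $\omega(y)=\exp(|y|^{3/2})$.

**Theorem 5.1.** *Assume (S), and suppose that $\pi$ is not zero almost everywhere. Then, for $(\theta,F)$ near $(\theta_0,F_0)$, the equation $G=\Psi_{\theta,F}(G)$ has a unique solution in $H$ near the true law $G_0$. The solution is $C^\infty$ jointly in $(\theta,F)$.*

*Verification of conditions (B1) and (B2).* The space $\mathcal B$ is the completion of the signed measures under $\|\cdot\|$, and $H$ is closed in it. By Lemma B.1(a), multiplication extends to a bounded bilinear map $C^m(\mathcal X)\times\mathcal B\to\mathcal B$. Likewise, $f_Y(y;\theta,\cdot)$ extends to a bounded linear functional on $\mathcal B$.

For $G\in H$ near $G_0$, nonnegativity gives
$$f_Y(y;\theta,G)\ge\tfrac12\inf_xf(y|x;\theta).\tag{5.1}$$
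Regard $q(y)=f(y|\cdot;\theta)/f_Y(y;\theta,G)$ as an element of $C^{m+1}(\mathcal X)$. By (S), (5.1) and the quotient rule, each Fréchet derivative of $q$ and of $\partial_yq$ in $(\theta,G)$ has norm at most $C\Lambda(y)^N$, for some $C$ and $N$. Moreover,
$$\int q\,dF_2=q(0)F_2(\mathcal Y)+\int_{y>0}\partial_yq\;F_2(y,\infty)\,dy-\int_{y<0}\partial_yq\;F_2(-\infty,y]\,dy.$$
This expression is linear and bounded in $F_2$ for the norm $\|\cdot\|_\omega$. By dominated convergence, $V$ is a $C^\infty$ function of $(\theta,F,G)$ with values in $C^{m+1}(\mathcal X)$, and its derivatives are continuous in operator norm.

At the true value, $F_{20}(dy)=\{1-\pi(y)\}f_Y(y;\theta_0,G_0)\,dy$. Therefore
$$V_0(x)=\int\pi(y)f(y|x;\theta_0)\,dy>0,\qquad F_{10}=V_0G_0.$$
So $G_0$ is a fixed point, and $V$ is bounded away from zero nearby. It follows that $\Psi=F_1/V$ takes values in $H$ and is $C^\infty$, with $d_G\Psi$ continuous in operator norm. This gives (B1) and (B2).

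*Verification of condition (B3).* Suppressing $\theta_0$, we have
$$Lh=-\frac{Jh}{V_0}\,G_0,\qquad Jh(x)=\int\frac{f(y|x)f_Y(y;h)}{f_Y(y;G_0)^2}\,F_{20}(dy).$$
The operator $J=d_GV$ is bounded from $\mathcal B$ into $C^{m+1}(\mathcal X)$, which embeds compactly in $C^m(\mathcal X)$. Hence $L$ is compact.

Suppose that $Lh=\lambda h$ with $\lambda\ge1$. Then $h=aG_0$, where $a=-Jh/(\lambda V_0)$, and
$$\lambda\int a^2V_0\,dG_0=-\int a\,Jh\,dG_0=-\int\Big\{\frac{f_Y(y;h)}{f_Y(y;G_0)}\Big\}^2F_{20}(dy)\le0.$$
Thus $h=0$. By the Fredholm alternative, $L$ has no spectrum in $[1,\infty)$, so case (a) of (B3) applies. ∎

*Note on the proportion of missing data.* For constant $\pi$, we have $LG_0=-\{(1-\pi)/\pi\}G_0$. When $\pi\le1/2$, no power of $L$ is a contraction in any norm on $\mathcal B$.

*Note on the domain.* Suppose that $Y=X+\varepsilon$, with $X$ uniform on $[0,1]$ and $\varepsilon$ an independent standard normal variable. Subtract from $G_0$ an arbitrarily small point mass at $1$. Then $f_Y$ changes sign. So formula (2.2) does not define a map on any open neighborhood of $G_0$ in $\mathcal B$.

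## 6. Discussion

The relaxation to $\|L\|<\infty$ proposed in [10] is false in general, even when $I-L$ is invertible. Condition (B3) is sufficient on every closed convex set, and under (3.6) it is also necessary. We make no claim that (3.3) is necessary when (3.6) fails.

In both examples, (B3) follows from the form of the likelihood equation, so the side conditions used in [10] to bound $\|L\|$ are not needed. Efficiency of the estimators in these models was established by other methods in [12, 17]. Theorems 4.1 and 5.1 supply the differentiability required by the direct expansion of [9]. The empirical process conditions of that method must still be checked separately.

## Appendix A: Dual form of condition (3.3)

Condition (3.3) has the form of a constraint qualification. The next lemma is a version of the open mapping theorem of Robinson [14] and of Zowe and Kurcyusz [18].

**Lemma A.1.** *Let $S$ be a bounded operator on $\mathcal B$, and let $Q$ be a bounded convex set containing $0$. If $S\mathcal B+\mathbb R_+Q=\mathcal B$, then there is $c>0$ such that*
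$$c\|\phi\|\le\|S^*\phi\|+\sup_{q\in Q}\{-\phi(q)\}\quad\text{for all }\phi\in\mathcal B^*.$$
*If $Q$ is closed, the converse holds.*

*Proof.* Let $\Gamma$ be the set of functionals for which the right-hand side is at most $1$. If $x=Sy+tq$ with $t\ge0$ and $q\in Q$, then $\phi(x)\ge-\|y\|-t$ for all $\phi\in\Gamma$. Applying this also to $-x$ shows that $\Gamma$ is pointwise bounded. The uniform boundedness principle and positive homogeneity give the inequality.

Conversely, put $W=\{Sy+q:\|y\|\le1,\ q\in Q\}$. By separation, the inequality implies that the closure of $W$ contains the ball of radius $c$. Given $\|x_0\|\le c/2$, choose successively $w_j\in W$ so that $x_j=2x_{j-1}-w_j$ has norm at most $c/2$. Then $x_0=\sum_{j\ge1}2^{-j}w_j$. This sum lies in $W$, because $Q$ and the unit ball are closed, bounded and convex. Scaling completes the proof. ∎

## Appendix B: Integration by parts

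The following bounds are standard in the study of statistical functionals; compare Gill [6].

**Lemma B.1.** *(a) Let $\mu$ be a finite signed measure on a compact box $\mathcal X\subset\mathbb R^m$, and let $a\in C^m(\mathcal X)$. Then*
$$\Big|\int a\,d\mu\Big|\le\|a\mu\|\le C\|a\|_{C^m}\|\mu\|.$$

*(b) In the setting of Section 4, let $a(u,\delta,z)$ be $C^d$ in $z$. Suppose that $a$ and its $z$-derivatives of order at most $d$ have $BV$ norm in $u$ at most $K$. Then $|\int a\,d\mu|\le CK\|\mu\|$.*

*Proof.* Apply the fundamental theorem of calculus in each coordinate, starting from the upper corner of the box. This gives
$$a(x)=\sum_{J\subset\{1,\dots,m\}}(-1)^{|J|}\int1\{x_J\le z_J\}\,\partial_Ja(z)\,dz_J,$$
where the coordinates of $z$ outside $J$ are fixed at their upper endpoints. Integrating over $\{x\le x'\}$ and using Fubini's theorem proves (a).

For (b), use the same representation in $z$, separately for each value of $\delta$. What remains is the integral of a function of $u$ with $BV$ norm at most $K$, against a measure that gives each interval absolute mass at most $4\|\mu\|$. Write the function as a difference of two nonnegative monotone functions bounded by $2K$. Their level sets are intervals, and integrating over the levels proves the bound. ∎

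## References

1. Ahues, M., Largillier, A. and Limaye, B. V. (2001). *Spectral Computations for Bounded Operators*. Chapman & Hall/CRC. (Condition (3.2) is modeled on the $\nu$-convergence of this book.)
2. Anselone, P. M. (1971). *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall.
3. Atkinson, K. (1973). Iterative variants of the Nyström method for the numerical solution of integral equations. *Numer. Math.* **22** 17–31.
4. Dancer, E. N. (1983). On the indices of fixed points of mappings in cones and applications. *J. Math. Anal. Appl.* **91** 131–151.
5. Du, Y. (2000). On Dancer's fixed point index formulas. *Differential Integral Equations* **13** 145–158.
6. Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). *Scand. J. Statist.* **16** 97–128.
7. Glöckner, H. (2006). Implicit functions from topological vector spaces to Banach spaces. *Israel J. Math.* **155** 205–252.
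8. Hamilton, R. S. (1982). The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.* **7** 65–222.
9. Hirose, Y. (2011). Efficiency of profile likelihood in semi-parametric models. *Ann. Inst. Statist. Math.* **63** 1247–1275.
10. Hirose, Y. (2016). On differentiability of implicitly defined function in semi-parametric profile likelihood estimation. *Bernoulli* **22** 589–614.
11. Lakzian, S. (2026). A generalization of the inverse mapping theorem in infinite dimensions. arXiv:2604.10002.
12. Murphy, S. A., Rossini, A. J. and van der Vaart, A. W. (1997). Maximum likelihood estimation in the proportional odds model. *J. Amer. Statist. Assoc.* **92** 968–976.
13. Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* **95** 449–485.
14. Robinson, S. M. (1976). Regularity and stability for convex multivalued functions. *Math. Oper. Res.* **1** 130–143.
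15. Schaefer, H. H. (1971). *Topological Vector Spaces*. Springer.
16. Sedro, J. (2018). A regularity result for fixed points, with applications to linear response. *Nonlinearity* **31** 1417–1440.
17. Song, R., Zhou, H. and Kosorok, M. R. (2009). A note on semiparametric efficient inference for two-stage outcome-dependent sampling with a continuous outcome. *Biometrika* **96** 221–228.
18. Zowe, J. and Kurcyusz, S. (1979). Regularity and stability for the mathematical programming problem in Banach spaces. *Appl. Math. Optim.* **5** 49–62.
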